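# Monotone Gittins Index for POMDP Multiarmed Bandits—A Proof by Censoring

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of a theorem of Krishnamurthy and Wahlberg on partially observed Markov decision process (POMDP) bandits. The theorem says that, for increasing rewards and totally positive of order 2 (TP2) transition and observation matrices, the Gittins index increases with the information state in the monotone likelihood ratio (MLR) order. We show that a project with a better prior can imitate one with a worse prior by capping its observations at random levels. The proof consists of one algebraic identity and one induction, and uses no value iteration. It also covers observation matrices for which the filter lemma behind the earlier proof is false.

*Key words:* multiarmed bandits; Gittins index; likelihood ratio ordering; hazard rate ordering; random censoring

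*MSC2020 subject classification:* Primary: 90C40; secondary: 60E15, 60G40

## 1. Introduction

In a multiarmed bandit problem, a controller plays one of several independent projects at each time while the others stay frozen. It is optimal to play a project of largest Gittins index (Gittins [2], Whittle [12]). When each project is a hidden Markov chain, the index is a function of the posterior distribution of the state and is hard to compute. Krishnamurthy and Wahlberg [6, Theorem 4.1] gave conditions under which this function is MLR increasing, so that projects with comparable posteriors can be ranked without computing it. That theorem, their main structural result, is the subject of this paper.

The proofs known to us follow the scheme of Lovejoy [7]; see Krishnamurthy [4, Chapters 4–5] for an exposition, and Rieder [10] and Rieder and Wagner [11] for related results. One first shows that the expected reward increases with the prior, that the Bayesian filter increases with both the prior and the observation, and that the observation increases stochastically with the prior. These four facts carry monotonicity through each step of value iteration. One then passes to the limit, and from the value function to the index.

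### 1.1. Main results

In §3 we replace this scheme by a direct comparison of two projects. The better project records min(y, W) in place of its observation y, where W is a random cap. An explicit choice of caps gives its record exactly the law of the worse project's observations. Given any record, its hidden state is still the better one. It can therefore copy any stopping rule of the worse project and earn at least as much.

The argument dispenses with monotonicity of the filter in the observation, the characterization of stochastic dominance by increasing functions, value iteration and its convergence, and the lemma on the retirement reward in [6, Lemma 3.1]. It needs the observation probabilities to be ordered only by hazard rate. In §4 we give an example where it applies although the filter is not monotone in the observation.

The ingredients are classical. The identity is the 2 × 2 Cauchy–Binet formula (Karlin [3]), which also underlies the filter properties above. Lowering a variable in the hazard rate order by taking a minimum with an independent variable is a standard device in reliability theory. Copying a decision rule after garbling the data goes back to Blackwell [1]. For bandits, Yu [13, Theorem 3] mixes posteriors to compare Bernoulli priors of equal mean, and Piray [9, Theorem 2] adds noise to compare Gaussian sensors. To our knowledge, the use of adaptive censoring to compare priors, and the resulting weaker hypothesis, are new.

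## 2. The POMDP bandit model

There are $P$ independent projects with common parameters, and the discount factor is $0\le\beta<1$. For a single project, let $k$ count its plays. Its hidden state $s_k\in\{1,\dots,\mathcal N\}$ has initial law $x$, called the information state. A play earns $R(s_k)\ge0$, moves the state according to the transition matrix $A$, and reveals a symbol $y_{k+1}\in\{1,\dots,\mathcal M\}$. Given $s_{k+1}=i$ and the past, this symbol equals $m$ with probability $b_{im}$.

We write $b_m$ for column $m$ of $B=(b_{im})$, a prime for transposition, $\mathbf 1$ for the vector of ones, and $\circ$ for the entrywise product.

### 2.1. Retirement formulation

A *record* is a finite word $h$ of symbols, of length $|h|\ge0$. A *stopping rule* $\tau\in\{0,1,\dots,\infty\}$ is a stopping time of the observations. Thus there is a set $C$ of records such that $\tau>k$ exactly when $y_1\cdots y_k\in C$.

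For a retirement reward $M\ge0$, put $r=R-(1-\beta)M\mathbf 1$. The value of the project and its Gittins index are

$$V(x,M)=\sup_\tau \mathbf E_x\Big[\sum_{k<\tau}\beta^kR(s_k)+\beta^\tau M\Big]=M+\sup_\tau \mathbf E_x\sum_{k<\tau}\beta^k r(s_k),\tag{1}$$

$$\gamma(x)=\min\{M\ge 0: V(x,M)=M\}.\tag{2}$$

The rule $\tau=0$ gives $V(x,M)\ge M$. The minimum in (2) exists because $V(x,\cdot)$ is continuous and $V(x,M)=M$ at $M=\max_iR(i)/(1-\beta)$.

These are the quantities of [6, (10)–(11)]. Indeed, a rule either retires at once, or plays once and then follows a separately chosen rule for each value of $y_1$. Hence (1) solves the Bellman equation given there, whose bounded solution is unique since $\beta<1$.

As in [6], the link with scheduling is the index theorem (Gittins [2], Whittle [12]): *a policy that always plays a project whose current information state has the largest index maximizes the expected discounted reward.* It is not used in proving that $\gamma$ is monotone.

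## 3. Structural result for the Gittins index

### 3.1. Monotonicity by censoring

It is convenient to define the MLR order without normalizing.

**DEFINITION 3.1 (MLR ORDER).** For nonnegative vectors $u,v$, write $u\le_r v$ if

$$u(i)v(j)-u(j)v(i)\ge0\qquad\text{for all } i<j.\tag{3}$$

On probability vectors this is the usual MLR partial order (Müller and Stoyan [8]). A nonnegative matrix is TP2 if all its $2\times2$ minors are nonnegative, that is, if each column is $\le_r$ every later column.

**THEOREM 3.1 (KRISHNAMURTHY AND WAHLBERG [6, THEOREM 4.1]).** *Suppose that the following hold.*

**ASSUMPTION (A1).** *$R(i)$ is nondecreasing in $i$.*

**ASSUMPTION (A2).** *$A$ is TP2.*

**ASSUMPTION (A3).** *The rows of $B$ form an MLR monotone sequence.*

*Then $x\le_r z$ implies $\gamma(x)\le\gamma(z)$. Consequently, whenever the information states of the $P$ projects are MLR comparable, it is optimal to play a project with the largest one.*

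**PROOF.** We use two elementary rules.

**LEMMA 3.1.** *If $u\le_r v$ and $f\le_r g$, then*

(i) $(u'g)(v'f)\le(u'f)(v'g)$;

(ii) $u\circ f\le_r v\circ g$.

Part (i) follows from the identity

$$(u'f)(v'g)-(u'g)(v'f)=\sum_{i<j}\big[u(i)v(j)-u(j)v(i)\big]\big[f(i)g(j)-f(j)g(i)\big].$$

For (ii), multiply $u(i)v(j)\ge u(j)v(i)$ by $f(i)g(j)\ge f(j)g(i)$. This proves the lemma.

Reversing the names of the symbols does not change (1). We may therefore take the rows of $B$ to be increasing, so that $B$ is TP2. Define the tail sums $t_m=b_m+\dots+b_{\mathcal M}$, so that $t_1=\mathbf 1$ and $t_{\mathcal M+1}=0$. The expression in (3) is bilinear and vanishes when $u=v$. For $l\le m$, the columns making up $t_l-t_m$ precede those making up $t_m$. Hence

$$t_l\le_r t_m\qquad(l\le m).\tag{4}$$

For consecutive indices, (4) is equivalent to $b_m\le_r t_{m+1}$.

*Step 1: Censor the better project.* Let $x\le_r z$. Give the project started from $z$ one random cap $W_h\in\{1,\dots,\mathcal M\}$ for each record $h$. The caps are independent of each other and of the project. Define its censored observations by

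$$\hat y_{k+1}=\min(y_{k+1},W_h),\qquad\text{where } h=\hat y_1\cdots\hat y_k.$$

For $|h|=k$, put

$$u_h(i)=\mathbf P_x(s_k=i,\ y_1\cdots y_k=h),\qquad v_h(i)=\mathbf P_z(s_k=i,\ \hat y_1\cdots\hat y_k=h).$$

The vector $v_h$ involves only the caps of records shorter than $h$. We choose the laws of the caps, by induction on length, so that

$$\mathbf 1'u_h=\mathbf 1'v_h\quad\text{and}\quad u_h\le_r v_h\qquad\text{for every record }h.\tag{5}$$

For the empty record, (5) is the hypothesis $x\le_r z$. Suppose it holds for $h$. If $u_h=v_h=0$, any cap will do. Otherwise let $\bar u=A'u_h$ and $\bar v=A'v_h$. These vectors have the same positive sum, and $\bar u\le_r\bar v$ by Lemma 3.1(i) applied to pairs of columns of $A$. Choose the cap by

$$\mathbf P(W_h\ge m)=c_m:=\frac{\bar u't_m}{\bar v't_m},\qquad\text{with } 0/0=0.\tag{6}$$

To see that this defines a law, note that (4) and Lemma 3.1(i) give

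$$(\bar u't_m)(\bar v't_l)\le(\bar u't_l)(\bar v't_m)\qquad(l\le m).$$

The case $l=1$ shows that the numerator in (6) vanishes whenever the denominator does. The case $l=m-1$ then gives $1=c_1\ge c_2\ge\dots\ge c_{\mathcal M+1}=0$.

Given the censored record $h$ and $s_{k+1}=i$, independence of the cap shows that $\hat y_{k+1}\ge m$ with probability $c_mt_m(i)$. The extended record $hm$ therefore has $u_{hm}=\bar u\circ b_m$ and $v_{hm}=\bar v\circ g_m$, where

$$g_m=c_mt_m-c_{m+1}t_{m+1}=c_mb_m+(c_m-c_{m+1})t_{m+1}.$$

The first expression and (6) give $\bar v'g_m=\bar u'b_m$, so $u_{hm}$ and $v_{hm}$ have equal sums. The second gives $b_m\le_r g_m$, so $u_{hm}\le_r v_{hm}$ by Lemma 3.1(ii). This proves (5).

*Step 2: Copy the stopping rule.* Assumption (A1) says that $\mathbf 1\le_r R$. By (5) and Lemma 3.1(i), $R'u_h\le R'v_h$. Since the sums are equal, also $r'u_h\le r'v_h$.

Take any stopping rule $\tau$, with continuation set $C$, and let $\hat\tau$ be the same rule applied to the censored observations. Then

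$$\mathbf E_x\sum_{k<\tau}\beta^kr(s_k)=\sum_{h\in C}\beta^{|h|}r'u_h\le\sum_{h\in C}\beta^{|h|}r'v_h=\mathbf E_z\sum_{k<\hat\tau}\beta^kr(s_k)\le V(z,M)-M.$$

The series converge absolutely because $\beta<1$. For the last inequality, condition on the caps: the law of the project is unchanged, and $\hat\tau$ becomes an ordinary stopping rule.

Taking the supremum over $\tau$ gives $M\le V(x,M)\le V(z,M)$. At $M=\gamma(z)$ the two ends agree, so $\gamma(x)\le\gamma(z)$ by (2).

Finally, a project with an MLR largest information state has a largest index, so playing it is optimal by the index theorem. $\square$

### 3.2. Discussion

**REMARK 3.1 (A WEAKER HYPOTHESIS).** Assumption (A3) was used only to obtain (4), which says that the rows of $B$ increase in the hazard rate order. Thus Theorem 3.1, and the monotonicity of $V(\cdot,M)$, hold with (4) in place of (A3).

**REMARK 3.2 (FINITE HORIZON).** The approximation $V_N$ of [6] starts from $V_0=\max\{R'x,M\}$. It is the maximum of $\rho_\tau'x+M\delta_\tau'x$ over the finitely many rules $\tau\le N+1$, where

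$$\rho_\tau(i)=\mathbf E\Big[\sum_{k<\tau}\beta^kR(s_k)\,\Big|\,s_0=i\Big],\qquad \delta_\tau(i)=\mathbf E\big[\beta^\tau 1_{\{\tau\le N\}}\mid s_0=i\big].$$

The rule $\tau=0$ contributes $M$, and every other rule has $\delta_\tau'x\le\beta$. Hence the least $M$ with $V_N(x,M)=M$ is

$$\gamma_N(x)=\max_{1\le\tau\le N+1}\frac{\rho_\tau'x}{1-\delta_\tau'x}.$$

This version of Gittins's ratio formula recovers the piecewise rational form of the index in [6, Theorem 3.1]. Since $\hat\tau$ under $z$ has the same law as $\tau$ under $x$, Step 2 shows that $\gamma_N$ is also MLR increasing.

## 4. Numerical examples

### 4.1. A model outside the earlier proof

Take any nondecreasing $R\ge0$ and

$$A=\frac14\begin{bmatrix}2&2&0\\1&2&1\\0&2&2\end{bmatrix},\qquad B=\frac14\begin{bmatrix}2&2&0\\2&1&1\\1&1&2\end{bmatrix}.$$

The matrix $A$ is TP2, and the tails $t_1=\mathbf 1$, $t_2=(2,2,3)'/4$, $t_3=(0,1,2)'/4$ satisfy (4). So $\gamma$ is MLR increasing by Remark 3.1.

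From the prior $(0,1,0)$, however, symbols 1 and 2 lead to the posteriors $(2,4,1)/7$ and $(2,2,1)/5$, which are not MLR comparable. Thus the filter property in [6, Lemma 4.1(ii)] fails under every labeling of the symbols.

To illustrate the construction, let $x=(1,0,0)$ and $z=(0,0,1)$. Formula (6) gives $(c_1,c_2,c_3)=(1,4/5,1/3)$ for the first cap. Both parts of (5) can be read from the table.

| Record $h$ | $120\,u_h$ | $120\,v_h$ | Common sum |
|---|---|---|---|
| 1 | (30, 30, 0) | (0, 36, 24) | 60 |
| 2 | (30, 15, 0) | (0, 19, 26) | 45 |
| 3 | (0, 15, 0) | (0, 5, 10) | 15 |

### 4.2. Unordered observations

Krishnamurthy [5, §V] conjectured that monotonicity of POMDP value functions does not need the TP2 condition on $B$. For $V(\cdot,M)$, the condition can be relaxed to (4) but cannot simply be dropped.

Let $A=I$, $R=(0,2,2)'$ and $M=1/(1-\beta)$, so that $r=(-1,1,1)'$. Let each observation reveal only whether the state is 2. Take $x=(1/2,1/2,0)$ and $z=(1/3,1/3,1/3)$, so that $x\le_r z$. From either prior it is optimal to play once and then continue only in state 2. This gives

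$$V(x,M)-M=\frac{\beta}{2(1-\beta)},\qquad V(z,M)-M=\frac1{3(1-\beta)},$$

so $V(x,M)>V(z,M)$ when $\beta>2/3$.

## 5. Conclusion

The Gittins index of a POMDP bandit is MLR increasing because a better project can reproduce the observation law of a worse one while keeping the better hidden state. The caps (6) achieve this explicitly. They require only hazard rate ordering of the observation probabilities, and the same caps serve for every horizon, discount factor and retirement reward.
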